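# ON A DIRECT PROOF OF LOCAL UNIQUENESS FOR LAVRENTIEV REGULARIZED PARABOLIC OPTIMAL CONTROL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semilinear parabolic optimal control problems with bilateral control constraints and Lavrentiev regularized state constraints are studied for a fixed regularization parameter. A short proof is given of a theorem of Neitzel and Tröltzsch: under standard smoothness, monotonicity and Legendre-Clebsch assumptions, a local solution is locally unique if the second derivative of the Lagrangian is coercive in $L^2$ and the almost active sets are separated. The solution is joined to each nearby feasible control by a feasible curve along which the objective is strictly convex. This yields uniqueness even in an $L^2$-neighborhood.

**Key words.** optimal control, semilinear parabolic equation, mixed control-state constraints, Lavrentiev regularization, second-order sufficient condition, local uniqueness

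## 1. Introduction.

This paper deals with the control of a semilinear parabolic equation under bounds on the control $u$ and on the quantity $\lambda u+y$, where $y$ is the state and $\lambda>0$. Mixed constraints of this kind were proposed by Meyer, Rösch and Tröltzsch [8] as a regularization of pointwise state constraints. The problem is nonconvex, so even a strict local solution might be a limit of other local solutions.

Neitzel and Tröltzsch [10, Theorem 5.18] excluded this under a second-order sufficient condition and a separation condition on the almost active sets. Following Malanowski [6] and Alt, Griesse, Metla and Rösch [1], they prove that the optimality system is strongly regular and apply the implicit function theorem of Robinson [11]. Their proof requires an auxiliary linear-quadratic problem, the construction of its multipliers, stability estimates in $L^2$ and $L^\infty$, two bootstrapping arguments, and a transfer back to the original constraints. For more recent stability results with mixed constraints, we mention Khanh [5].

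Two other lines of work are close to ours. If only mixed constraints are present, the substitution $v=\lambda u+y$ turns them into box constraints, see Meyer and Tröltzsch [9] and Meyer, Prüfert and Tröltzsch [7]. If only box constraints are present, Casas and Tröltzsch [4] obtain local uniqueness in $L^2$ from second-order conditions. When both types occur, the substitution does not help as it stands, because it turns the control bounds into mixed constraints.

We make the substitution *only on the set where the mixed constraints are almost active*. By the separation condition, every almost active constraint is then affine in the new variable. Segments in this variable give feasible curves, and the objective is strictly convex along them. Two local solutions cannot be the endpoints of such a curve. At the linearized level, the same localization is used in [10, proofs of Theorems 4.6 and 5.7] to treat multipliers. Here it is applied to the nonlinear problem itself.

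The resulting proof consists of two lemmas and uses only textbook facts on the state equation. It needs no generalized equation, perturbed problem or bootstrapping, and no multipliers for the competing solution. Under the hypotheses of [10, Theorem 5.18], it gives uniqueness in an $L^2$-neighborhood, whereas the argument in [10] works in $L^\infty$. The Lipschitz stability estimates that serve as a tool in [10] are neither used nor reproved.

## 2. The state equation and the objective functional.

Let $\Omega\subset\mathbb R^N$, $N\in\mathbb N$, be a bounded domain, with boundary $\Gamma$ of class $C^{1,1}$ if $N>1$. For $T>0$, put $Q=\Omega\times(0,T)$ and $\Sigma=\Gamma\times(0,T)$. The state equation is

$$
\partial_t y+Ay+d(x,t,y)=u\ \text{ in }Q,\qquad \partial_Ay+\alpha y=0\ \text{ on }\Sigma,\qquad y(\cdot,0)=0 .\tag{2.1}
$$

Here $Ay=-\sum_{i,j}\partial_{x_j}(a_{ij}\partial_{x_i}y)$ is uniformly elliptic with $a_{ij}\in L^\infty(\Omega)$, and $\partial_A$ is the conormal derivative. The coefficient $\alpha$, which is left unspecified in [10], is taken bounded and nonnegative as usual. The data $\Omega$, $A$, $\alpha$ enter the proof only through Theorem 2.2 and the maximum principle. We are given bounds $u_a\le u_b$ in $L^\infty(Q)$, bounds $y_a\le y_b$ in $C(\bar Q)$, and an integrand $L(x,t,y,u)$.

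We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(Q)$, and $\|\cdot\|_p$ for the norm of $L^p(Q)$. The arguments $(x,t)$ are mostly omitted, and $C$ is a generic constant. We fix $r=N+1$, so that $r\ge2$ and $r>N/2+1$.

The following hypothesis is Assumption 2.1 of [10].

**Assumption 2.1.** *The functions $L$ and $d$ are measurable in $(x,t)$ and of class $C^2$ in the remaining variables. Together with their derivatives up to order two, they are bounded and Lipschitz on bounded sets of $(y,u)$, uniformly for a.a. $(x,t)$. Moreover, $d_y\ge0$, and there is $\beta_0>0$ such that*

$$
L_{uu}(x,t,y,u)\ge\beta_0\tag{2.2}
$$

*for a.a. $(x,t)$, all $y\in\mathbb R$ and all $u\in[\operatorname{ess\,inf}u_a,\operatorname{ess\,sup}u_b]$.*

We recall the standard theory of (2.1), for which we refer to [3] and [13, Chapters 3, 5 and 7]. As usual, $W(0,T)$ consists of the $y\in L^2(0,T;H^1(\Omega))$ with $\partial_ty\in L^2(0,T;H^1(\Omega)^*)$.

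**Theorem 2.2.** *Let Assumption 2.1 hold.*

(i) *For $0\le e\in L^\infty(Q)$ and $h\in L^2(Q)$, the problem*

$$
\partial_tz+Az+ez=h,\qquad \partial_Az+\alpha z=0,\qquad z(\cdot,0)=0
$$

*has a unique solution $z=K_eh\in W(0,T)$. The operator $K_e$ is compact in $L^2(Q)$. Its adjoint gives the solution $p=K_e^*h$ of*

$$
-\partial_tp+A^*p+ep=h,\qquad \partial_{A^*}p+\alpha p=0,\qquad p(\cdot,T)=0 .
$$

*Both operators are bounded from $L^r(Q)$ to $C(\bar Q)$.*

(ii) *For $u\in L^\infty(Q)$, equation (2.1) has a unique solution $y=G(u)\in W(0,T)\cap C(\bar Q)$. The mapping $G:L^\infty(Q)\to C(\bar Q)$ is of class $C^2$, and with $e=d_y(y)$,*

$$
G'(u)h=K_eh,\qquad G''(u)h^2=-K_e\big(d_{yy}(y)(K_eh)^2\big).
$$

The weak maximum principle gives $|K_eh|\le K_0|h|$ and $|K_e^*h|\le K_0^*|h|$. Hence the norms of $K_e$ and $K_e^*$ in $\mathcal L(L^2(Q))$ and in $\mathcal L(L^r(Q),C(\bar Q))$ are bounded independently of $e\ge0$. In particular,

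$$
\|G(u)-G(\tilde u)\|_\infty\le C\|u-\tilde u\|_r .\tag{2.3}
$$

The identity $K_e-K_{\tilde e}=K_e(\tilde e-e)K_{\tilde e}$ and its analogue for the adjoints show that $K_e$ and $K_e^*$ depend continuously on $e\in L^\infty(Q)$ in both operator norms.

Finally, by the chain rule, the reduced objective

$$
f(u)=\int_QL(x,t,G(u),u)\,dxdt
$$

is of class $C^2$ on $L^\infty(Q)$.

## 3. The Lavrentiev regularized problem.

Let $\lambda>0$ be fixed, not necessarily small, and let $U_{ad}=\{u\in L^\infty(Q)\mid u_a\le u\le u_b\text{ a.e.}\}$. We consider

$$
(P_\lambda)\qquad \min_{u\in U_{ad}}f(u)\quad\text{subject to}\quad y_a\le\lambda u+G(u)\le y_b\ \text{ a.e. in }Q .
$$

Since $U_{ad}$ is bounded in $L^\infty(Q)$, all $L^p$-norms with $1\le p<\infty$ induce the same topology on it.

**Definition 3.1.** *A control is* feasible *if it satisfies all constraints of $(P_\lambda)$. A feasible control is a* local solution *if it minimizes $f$ among the feasible controls in some $L^\infty$-neighborhood of itself.*

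This includes the local solutions in the sense of any $L^p(Q)$. From now on, $\bar u$ is a local solution, $\bar y=G(\bar u)$ and $\bar e=d_y(\bar y)$. A bar over a derivative of $L$ denotes evaluation at $(\bar y,\bar u)$. For $\sigma>0$, the almost active sets are

$$
\begin{aligned}
M_u&=\{\bar u\le u_a+\sigma\}\cup\{\bar u\ge u_b-\sigma\},\\
M_y&=\{\lambda\bar u+\bar y\le y_a+\sigma\}\cup\{\lambda\bar u+\bar y\ge y_b-\sigma\}.
\end{aligned}
$$

**Assumption 3.2.** *For some $\sigma>0$, the set $M_u\cap M_y$ has measure zero.*

This follows from Assumption 4.5 of [10], which requires all four sets in braces to be pairwise disjoint. The next hypothesis is Assumption 5.1 of [10], with the first-order conditions contained in it written out.

**Assumption 3.3.** *There are nonnegative $\bar\mu_a,\bar\mu_b\in L^\infty(Q)$ such that, with $\bar\mu=\bar\mu_b-\bar\mu_a$ and $\bar p=K_{\bar e}^*(\bar L_y+\bar\mu)$,*

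$$
\begin{gathered}
(\bar L_u+\bar p+\lambda\bar\mu,\,u-\bar u)\ge0\quad\forall u\in U_{ad},\\
(\bar\mu_a,\lambda\bar u+\bar y-y_a)=(\bar\mu_b,\lambda\bar u+\bar y-y_b)=0 .
\end{gathered}\tag{3.1}
$$

*Moreover, for some $\kappa>0$,*

$$
f''(\bar u)h^2+(G''(\bar u)h^2,\bar\mu)\ge\kappa\|h\|^2\quad\forall h\in L^\infty(Q).\tag{3.2}
$$

## 4. Local uniqueness of local optima.

Assumptions 2.1, 3.2 and 3.3 are in force in this section.

### 4.1. Feasible curves.

Let $\chi$ be the characteristic function of $M_y$, and put

$$
c=\chi/\lambda .
$$

Our new variable is $v=u+cy$. It equals $(\lambda u+y)/\lambda$ on $M_y$ and $u$ elsewhere. In terms of $v$, the state equation is (2.1) with right-hand side $v$ and with $d(y)+cy$ in place of $d(y)$. This nonlinearity again satisfies Assumption 2.1, so Theorem 2.2 applies to its solution operator $S$. By construction, $y=S(v)$ holds if and only if $y=G(v-cy)$.

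Let $u_0=\bar u$, let $u_1$ be any feasible control, and set $v_i=u_i+cG(u_i)$ for $i=0,1$. For $s\in[0,1]$, define

$$
v_s=(1-s)v_0+sv_1,\qquad y_s=S(v_s),\qquad u_s=v_s-cy_s .\tag{4.1}
$$

Then $y_s=G(u_s)$, and $s\mapsto u_s$ is a $C^2$-curve in $L^\infty(Q)$ from $\bar u$ to $u_1$. With dots for derivatives in $s$ and $e_s=d_y(y_s)$, Theorem 2.2 gives

$$
\dot y_s=K_{e_s+c}(v_1-v_0)=K_{e_s}\dot u_s,\qquad
\ddot y_s=-K_{e_s+c}\big(d_{yy}(y_s)\dot y_s^2\big),\qquad
\ddot u_s=-c\,\ddot y_s .\tag{4.2}
$$

**Lemma 4.1.** *If $\delta=\|u_1-\bar u\|_r$ is sufficiently small, then $u_s$ is feasible and $\|u_s-\bar u\|_r\le C\delta$ for all $s\in[0,1]$, with $C$ independent of $u_1$.*

*Proof.* Let $\delta\le1$. By (2.3), $\|v_1-v_0\|_r\le C\delta$. Hence $\|\dot y_s\|_\infty\le C\delta$ and $\|\dot u_s\|_r\le C\delta$, which proves the estimate. The states $y_s$ are therefore uniformly bounded, and (4.2) yields $\|\ddot y_s\|_\infty\le C\delta^2$. We take $\delta$ so small that $\max(1,1/\lambda)\|\ddot y_s\|_\infty\le\sigma$ for all $s$.

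Let $g_s$ be one of the four functions

$$
u_s-u_a,\qquad u_b-u_s,\qquad \lambda u_s+y_s-y_a,\qquad y_b-\lambda u_s-y_s .
$$

Then $g_0,g_1\ge0$, and we must show $g_s\ge0$. For the first two functions, $\ddot g_s=\pm c\,\ddot y_s$, which vanishes a.e. on $M_u$ by Assumption 3.2. For the last two, $\ddot g_s=\pm(1-\chi)\ddot y_s$, which vanishes on $M_y$. Thus $\ddot g_s=0$ where $g_0\le\sigma$, and $|\ddot g_s|\le\sigma$ elsewhere. At almost every point of $Q$ we conclude that $\ddot g_s\le g_0$ for all $s$. So $s\mapsto g_s+\frac12s(1-s)g_0$ is concave, and

$$
g_s\ge(1-s)g_0+sg_1-\tfrac12s(1-s)g_0\ge0 .\qquad\square
$$

### 4.2. Convexity of the objective along the curves.

For $u\in L^\infty(Q)$, let $y=G(u)$ and $e=d_y(y)$. Evaluating the derivatives of $L$ and $d$ at $(y,u)$, we define

$$
p_u=K_{e+c}^*(L_y-cL_u)
$$

and the continuous quadratic form on $L^2(Q)$

$$
q_u(h)=\int_Q\Big[(L_{yy}-p_ud_{yy})z^2+2L_{yu}zh+L_{uu}h^2\Big]dxdt,\qquad z=K_eh .
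$$

By the chain rule and (4.2), the function $\varphi(s)=f(u_s)$ satisfies

$$
\varphi''(s)=\int_Q\big[L_{yy}\dot y_s^2+2L_{yu}\dot y_s\dot u_s+L_{uu}\dot u_s^2\big]dxdt+(L_y-cL_u,\ddot y_s)=q_{u_s}(\dot u_s).\tag{4.3}
$$

It remains to show that these forms are coercive. The second step of the following proof is the classical argument for Legendre forms, cf. [2] and [4].

**Lemma 4.2.** *Let $\kappa_0=\frac12\min(\kappa,\beta_0)$. If $u\in U_{ad}$ and $\|u-\bar u\|_r$ is sufficiently small, then*

$$
q_u(h)\ge\kappa_0\|h\|^2\quad\forall h\in L^2(Q).
$$

*Proof.* (i) We begin with $u=\bar u$. By the complementarity conditions in (3.1), $\bar\mu=0$ outside $M_y$. On $M_y$, the control $\bar u$ has distance at least $\sigma$ from its bounds, so the variational inequality gives $\bar L_u+\bar p+\lambda\bar\mu=0$ there. Together, these facts read

$$
\bar\mu=-c(\bar L_u+\bar p).
$$

Inserting this in the equation for $\bar p$ and moving $c\bar p$ to the left-hand side, we find $\bar p=p_{\bar u}$. For $h\in L^\infty(Q)$ and $z=K_{\bar e}h$, the left-hand side of (3.2) equals

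$$
\int_Q\big[\bar L_{yy}z^2+2\bar L_{yu}zh+\bar L_{uu}h^2\big]dxdt+(\bar L_y+\bar\mu,G''(\bar u)h^2).
$$

The last term is $-(\bar p,d_{yy}(\bar y)z^2)$, so the whole expression is $q_{\bar u}(h)$. By density, $q_{\bar u}(h)\ge\kappa\|h\|^2$ for all $h\in L^2(Q)$.

(ii) If the lemma were false, there would be $u_n\in U_{ad}$ and $h_n\in L^2(Q)$ with

$$
\|u_n-\bar u\|_r\to0,\qquad\|h_n\|=1,\qquad q_{u_n}(h_n)<\kappa_0 .
$$

Passing to a subsequence, we have $u_n\to\bar u$ a.e. and $h_n\rightharpoonup h$ in $L^2(Q)$. By (2.3), $y_n=G(u_n)\to\bar y$ and $e_n=d_y(y_n)\to\bar e$ in $L^\infty(Q)$. Also, $(L_y-cL_u)(y_n,u_n)\to\bar L_y-c\bar L_u$ in $L^r(Q)$. The continuity of $K_e$ and $K_e^*$ in $e$ and the compactness of $K_{\bar e}$ now give

$$
p_{u_n}\to p_{\bar u}\ \text{ in }L^\infty(Q),\qquad z_n=K_{e_n}h_n\to K_{\bar e}h\ \text{ in }L^2(Q).
$$

The three coefficients in $q_{u_n}$ are thus uniformly bounded and converge a.e. to those in $q_{\bar u}$. By dominated convergence, their products with $z_n$ and with $h$ converge strongly in $L^2(Q)$. Writing $h_n^2=h(2h_n-h)+(h_n-h)^2$, we obtain

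$$
q_{u_n}(h_n)=q_{\bar u}(h)+\int_QL_{uu}(y_n,u_n)(h_n-h)^2\,dxdt+o(1).
$$

Since $\|h_n-h\|^2\to1-\|h\|^2$, step (i) and (2.2) imply

$$
\liminf_{n\to\infty}q_{u_n}(h_n)\ge\kappa\|h\|^2+\beta_0(1-\|h\|^2)\ge2\kappa_0,
$$

a contradiction. $\square$

### 4.3. The main result.

**Theorem 4.3.** *Let Assumption 2.1 hold, let $\lambda>0$, and let $\bar u$ be a local solution of $(P_\lambda)$ that satisfies the separation condition of Assumption 3.2 and the second-order condition of Assumption 3.3. Then there is $\varepsilon>0$ such that $\bar u$ is the only local solution $u$ of $(P_\lambda)$ with $\|u-\bar u\|\le\varepsilon$. Consequently, $\bar u$ is locally unique in $L^p(Q)$ for every $1\le p\le\infty$.*

*Proof.* Let $u_1$ be a local solution with $\|u_1-\bar u\|\le\varepsilon$. If $\varepsilon$ is small, then so is $\|u_1-\bar u\|_r$. By Lemma 4.1, the curve (4.1) is then feasible and stays in the neighborhood given by Lemma 4.2. The curve is continuous in $L^\infty(Q)$ and both of its endpoints are local solutions, so $\varphi'(0)\ge0$ and $\varphi'(1)\le0$. With (4.3) and Jensen's inequality,

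$$
0\ge\varphi'(1)-\varphi'(0)=\int_0^1q_{u_s}(\dot u_s)\,ds\ge\kappa_0\int_0^1\|\dot u_s\|^2ds\ge\kappa_0\|u_1-\bar u\|^2 .
$$

Hence $u_1=\bar u$. The last assertion follows since, on $U_{ad}$, convergence in any $L^p(Q)$ implies convergence in $L^2(Q)$. $\square$

The case $p=\infty$ is Theorem 5.18 of [10]. As there, the dimension $N$ is arbitrary and the neighborhood may depend on $\lambda$. We close with two remarks that are not needed for the theorem.

**Remark 4.4.** The same neighborhood contains no other stationary point. Suppose that a feasible $u_1$ satisfies the first-order conditions (3.1) with its own multipliers $\mu_a,\mu_b\ge0$ and adjoint state $p$, and put $\mu=\mu_b-\mu_a$. Since the curve is feasible, these conditions say that

$$
s\mapsto(L_u(y_1,u_1)+p+\lambda\mu,\,u_s)-(\mu,\,\lambda u_s+y_s)
$$

attains its minimum over $[0,1]$ at $s=1$. By the adjoint equation, its derivative there is $\varphi'(1)$. Thus $\varphi'(1)\le0$, and the proof above applies.

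**Remark 4.5.** The existence of bounded multipliers is part of Assumption 3.3, as it is of Assumption 5.1 in [10], where it is justified by the results of Rösch and Tröltzsch [12]. Under Assumptions 2.1 and 3.2, it also follows directly from (4.1). Let $V$ be the box of all $v$ with $y_a\le\lambda v\le y_b$ on $M_y$ and $u_a\le v\le u_b$ elsewhere. Then $v_0\in V$. For any $v_1\in V$, the curve (4.1) is feasible for small $s$, because the remaining constraints hold with margin $\sigma$ at $s=0$. With $\eta=\bar L_u+p_{\bar u}\in L^\infty(Q)$, we get

$$
0\le\varphi'(0)=(\eta,v_1-v_0)\quad\forall v_1\in V .
$$

So $v_0$ equals its lower bound where $\eta>0$ and its upper bound where $\eta<0$. The functions $\bar\mu_a=c\max(\eta,0)$ and $\bar\mu_b=c\max(-\eta,0)$ then give $\bar p=p_{\bar u}$ and $\bar L_u+\bar p+\lambda\bar\mu=(1-\chi)\eta$, and they satisfy (3.1).

## REFERENCES

[1] W. Alt, R. Griesse, N. Metla, and A. Rösch, *Lipschitz stability for elliptic optimal control problems with mixed control-state constraints*, Optimization, 59 (2010), pp. 833–849.

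[2] J. F. Bonnans and A. Shapiro, *Perturbation Analysis of Optimization Problems*, Springer, New York, 2000.

[3] E. Casas, *Pontryagin's principle for state-constrained boundary control problems of semilinear parabolic equations*, SIAM J. Control Optim., 35 (1997), pp. 1297–1327.

[4] E. Casas and F. Tröltzsch, *Second order analysis for optimal control problems: improving results expected from abstract theory*, SIAM J. Optim., 22 (2012), pp. 261–279.

[5] H. Khanh, *Locally Lipschitz stability of solutions to a parametric parabolic optimal control problem with mixed pointwise constraints*, arXiv:2402.03140, 2024.

[6] K. Malanowski, *Stability and sensitivity analysis for optimal control problems with control-state constraints*, Dissertationes Math., 394 (2001).

[7] C. Meyer, U. Prüfert, and F. Tröltzsch, *On two numerical methods for state-constrained elliptic control problems*, Optim. Methods Softw., 22 (2007), pp. 871–899.

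[8] C. Meyer, A. Rösch, and F. Tröltzsch, *Optimal control of PDEs with regularized pointwise state constraints*, Comput. Optim. Appl., 33 (2006), pp. 209–228.

[9] C. Meyer and F. Tröltzsch, *On an elliptic optimal control problem with pointwise mixed control-state constraints*, in Recent Advances in Optimization, A. Seeger, ed., Lecture Notes in Econom. and Math. Systems 563, Springer, Berlin, 2006, pp. 187–204.

[10] I. Neitzel and F. Tröltzsch, *On convergence of regularization methods for nonlinear parabolic optimal control problems with control and state constraints*, Control Cybernet., 37 (2008), pp. 1013–1043.

[11] S. M. Robinson, *Strongly regular generalized equations*, Math. Oper. Res., 5 (1980), pp. 43–62.

[12] A. Rösch and F. Tröltzsch, *On regularity of solutions and Lagrange multipliers of optimal control problems for semilinear equations with mixed pointwise control-state constraints*, SIAM J. Control Optim., 46 (2007), pp. 1098–1115.

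[13] F. Tröltzsch, *Optimal Control of Partial Differential Equations: Theory, Methods and Applications*, Grad. Stud. Math. 112, American Mathematical Society, Providence, RI, 2010.
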